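# Memory and Implementation on the Internet

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedman and Shenker showed that when users are "reasonable" learners, who see only their own payoffs and update at unrelated speeds, a mechanism that reacts only to current actions can implement only strategyproof social choice functions. They asked whether a network could be designed to do better. We show that it can, and that the resource it needs is memory. We consider finite domains of distinct expected-utility preferences and allow lotteries. A mechanism must make its time-averaged error small, for all sufficiently accurate reasonable learners and all update schedules, once preferences have been stable for a constant multiple of the learners' response time. In this sense every social choice function is virtually implementable, with no payments, no signals to the users and no knowledge of their speeds. A one-to-one social choice function is exactly implementable if and only if it is strictly Maskin monotonic. By contrast, finite-state mechanisms can virtually implement only strategyproof functions. Finitely many states suffice again if the learners' response times or exploration rates obey a known polynomial bound.

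## 1 Introduction

Much of the demand on a shared network comes from software that tries different settings and keeps those that work. Friedman and Shenker (1998) modeled such users as *reasonable learners*. Each sees only her own payoffs, runs on her own clock, and finds a clearly best action within a bounded number of trials. Their conclusion for network design was severe. A slow learner becomes a Stackelberg leader without knowing it, so only strategyproof social choice functions can be implemented. They regarded enlarging this class as the more important practical problem, and suggested two routes: virtual implementation, and a redesign of the network.

An example shows what is at stake. Two users share a link with one fast slot and one slow slot. A voice user values fast service, slow service and no service at 0.9, 0.2 and 0.1. A data user values them at 0.9, 0.8 and 0.1. The utilitarian rule gives the fast slot to the voice user when the types differ, and tosses a coin when they agree. A data user gains by posing as a voice user, so even this rule is excluded.

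The mechanisms of Friedman and Shenker are static: the current actions determine the current outcome. A real network can remember, and the natural remedy is to make it react more slowly than its users. The difficulty is that it does not know how slow they are. It cannot even tell one long trial from many short trials of the same action. Any fixed delay is too short for some users, and a network that slows down forever ceases to track changes in preferences.

We therefore ask two questions. What can a mechanism with memory implement, if it must work on every time scale and recover about as quickly as its users do? And how much memory does it need? Our answer has three parts. Throughout, the domain is finite, lotteries are available, and error is averaged over time. Section 2 gives the definitions.

First, in Section 3, we show that every social choice function is virtually implementable (Theorem 1 and Corollary 1). We assume only that the learners are responsive and that their error parameters are small in the sense used by Friedman and Shenker. A responsive learner can never stop experimenting, and our *mirror mechanism* uses these experiments as a clock. Occasionally, after everyone has changed action, it stops accepting new evidence. When time $h$ has passed since that moment, it relies on the $h$ units of time that preceded it. Thus no single trial has much influence, however long it lasts, and the evidence in use is nevertheless recent.

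Second, in Section 4.2, we show that no mechanism can exactly implement a function that violates strict Maskin monotonicity (Theorem 2). For one-to-one functions this condition is necessary and sufficient.

Third, in Section 4.3, we show that finite-state mechanisms, including static ones, can virtually implement only strategyproof functions (Theorem 3). So virtual implementation alone does not remove the barrier. The proof uses a learner who stops experimenting for very long periods. If a known polynomial bound excludes such learners, a finite automaton with no clock suffices (Theorem 4).

Section 4.4 gives a stronger guarantee for private goods and returns to the example.

## 2 Learners and Mechanisms

### 2.1 Model

There are $P$ users and a finite set $X$ of outcomes. Let $\Delta$ be the set of lotteries over $X$, which may also be read as time-sharing schedules, and let $d$ be total variation distance. A utility is a function $u:X\to(0,1)$, extended linearly to $\Delta$. Thus $|u(y)-u(y')|\le d(y,y')$.

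User $i$ has a finite set $\mathcal U_i$ of at least two possible utilities. These are nonconstant, and no two induce the same preference over $\Delta$. Let $\mathcal U=\prod_i\mathcal U_i$, and let $\bar u<1$ be the largest value any of these utilities takes. A social choice function is a map $F:\mathcal U\to\Delta$. Preferences may change over time, following a deterministic piecewise constant path $U^t\in\mathcal U$.

User $i$ has a finite action set $A_i$ with at least two elements. Her *clock* is a deterministic sequence of decision times $0=t_i^1<t_i^2<\cdots$. The *epochs* $[t_i^n,t_i^{n+1})$ have lengths between some $\tau_i^->0$ and $\tau_i^+<\infty$, and are otherwise arbitrary. She holds one action during each epoch. At its end she observes her payoff, a weighted average of $U_i^t(y(t))$ over the epoch with fixed atomless weights. Here $y(t)\in\Delta$ is the outcome at time $t$.

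A *mechanism* specifies the action sets and a measurable rule that computes $y(t)$ from the action path $a(\cdot)$ on $[0,t]$ and a private random seed. It does not observe clocks, payoffs or preferences. It is *static* if $y(t)$ is a function of $a(t)$.

### 2.2 Reasonable Learners

A *learner* maps her history $h(n)$ of own actions and payoffs to a distribution over actions for epoch $n$. Different users randomize independently. An *environment* gives the law of each payoff in $[0,1]$ as a function of the history and the current action. It is *$\delta$-simple* on a set of epochs, with optimal action $a^*$, if in each of them, after every history, the expected payoff of $a^*$ exceeds that of every other action by at least $\delta$.

**Definition 1 (Friedman and Shenker)** *A learner is $(\epsilon,\delta,N,\omega)$-responsive if the following holds for every $n>N$ and every environment that is $\delta$-simple on epochs $n-N,\dots,n-1$ with optimal action $a^*$. With probability at least $1-\omega$, the history $h(n)$ is one after which she plays $a^*$ with probability at least $1-\epsilon$.*

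*She is monotonic if, with her past actions held fixed, raising past payoffs of an action and lowering past payoffs of other actions never reduces the probability of that action. She is reasonable if she is responsive and monotonic.*

We condition on the learner's whole history. We omit epoch $n$ from the window because its payoff cannot affect the choice made at its start.

For a group of learners with clocks, let $\epsilon,\delta,N,\omega,\tau^+$ be the maxima of the individual parameters, and let $\tau^-=\min_i\tau_i^-$. Put

$$\alpha=N\tau^+/\tau^-,\qquad T=\max_i N_i\tau_i^+ .$$

We call $T$ the *response time*. Note that $\tau^+\le T\le\alpha\tau^-$. As in the convergence theorem of Friedman and Shenker, we will require $\epsilon$, $\delta$ and $\omega\alpha$ to be small.

Responsiveness forces experimentation.

**Lemma 1** *Let a learner be $(\epsilon,\delta,N,\omega)$-responsive with $\epsilon<1/2$. Suppose that on epochs $n-N,\dots,n-1$ the environment is $\delta$-simple with optimal action $a^*$, and all expected payoffs are at most $1-\delta$. Then each $b\ne a^*$ is played in one of these epochs with probability at least $1-2\omega$.*

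Proof: Form a second environment by letting $b$ pay 1 in these epochs. It is $\delta$-simple there with optimal action $b$. The two environments induce the same measure on histories $h(n)$ that avoid $b$ in the window. After no history can both $a^*$ and $b$ have probability at least $1-\epsilon$. So each such history is exceptional in one of the two environments, and their total measure is at most $2\omega$. □

### 2.3 Implementation

**Definition 2** *A mechanism implements $F$ within $\eta$, at precision $\delta_0>0$, if there are $\hat\epsilon,\hat\omega>0$ and an integer $C$ with the following property. Take any group of reasonable learners, with any clocks, such that $\epsilon\le\hat\epsilon$, $\delta\le\delta_0$ and $\omega\alpha\le\hat\omega$. Let $R=CT$. Whenever $t\ge R$ and preferences equal $U$ on $[t-R,t+R)$,*

$$E\left[\frac1R\int_t^{t+R}d(y(s),F(U))\,ds\right]\le\eta .$$

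*$F$ is virtually implementable if for every $\eta>0$ some mechanism implements it within $\eta$ at some precision. It is exactly implementable if one mechanism and one precision work for every $\eta>0$.*

The constant $C$ may not depend on the learners, their clocks, or anything that happened before time $t-R$.

**Definition 3** *A pair of utilities $(v,u)$ has a reversal at $x\in\Delta$ if some $y\in\Delta$ satisfies $v(y)<v(x)$ and $u(y)>u(x)$. The function $F$ is*

- *strictly monotonic if $F(V)\ne F(U)$ implies that some pair $(V_i,U_i)$ has a reversal at $F(V)$;*
- *separating if $(V_i,u)$ has a reversal at $F(V)$ for all $V$, $i$ and $u\in\mathcal U_i\setminus\{V_i\}$;*
- *strategyproof if $U_i(F(U))\ge U_i(F(V_i,U_{-i}))$ for all $U$, $i$ and $V_i$.*

A separating function is strictly monotonic. A one-to-one strictly monotonic function is separating, as one sees by comparing $V$ with $(u,V_{-i})$.

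## 3 Mechanisms with Memory

### 3.1 Menus

A *menu* for user $i$ is a map $g:\mathcal U_i\to\Delta$ such that $v(g(v))>v(g(v'))$ whenever $v'\ne v$. The following facts are of a kind familiar from virtual implementation (Abreu and Sen 1991, Abreu and Matsushima 1992).

**Lemma 2** *(a) Every user has a menu. (b) If every lottery $F(U)$ has full support, then $F$ is separating. (c) If $F$ is separating, then for each $V\in\mathcal U$ and each $i$ there is a menu $g_i(V,\cdot)$ with $g_i(V,V_i)=F(V)$.*

Proof: For a utility $v$, subtract its mean over $X$ and scale the result to a unit vector $\hat v\in\mathbb R^X$. Distinct members of $\mathcal U_i$ give distinct unit vectors.

(a) Let $g(v)$ be the uniform lottery plus $\hat v/|X|$, and apply the Cauchy–Schwarz inequality.

(b) For small $\mu>0$, the lottery $F(V)+\mu(\hat u-\hat V_i)$ is a reversal.

(c) Let $x=F(V)$, and choose a reversal $y_u$ for each $u\ne V_i$. Let $y_u^*$ be a lottery that $u$ likes best among all those chosen. Put $g_i(V,V_i)=x$ and $g_i(V,u)=(1-\mu)y_u^*+\mu g(u)$. For small $\mu>0$, type $V_i$ strictly prefers $x$ to every other item, and each $u\ne V_i$ strictly prefers its own item to $x$. Against any remaining item, $u$ prefers its own weakly in the first component and strictly in the second. □

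Fix a separating $F$ and such menus. The action set $A_i$ will be $\mathcal U_i$, with an extra action $\bot$ added in Section 4.3. Let $g_i(V,\bot)$ be the average of the items $g_i(V,v)$. Choose $\gamma\in(0,1]$ so that

$$v(g_i(V,v))\ge v(g_i(V,b))+\gamma$$

for all $i$, $V$, $v\in\mathcal U_i$ and actions $b\ne v$. Put

$$\lambda=\gamma/8,\qquad p=\gamma\lambda^P/8,\qquad \delta_0=\min(2p,\,1-\bar u).$$

Our mechanisms maintain a *reference profile* $r(t)\in\mathcal U$ and choose

$$y(t)=\Big(1-\sum_{i=1}^P\lambda^i\Big)F(r(t))+\sum_{i=1}^P\lambda^i\,g_i(r(t),a_i(t)).\tag{1}$$

If $r(t)=a(t)=U$, then $y(t)=F(U)$. We call the action $U_i$ *truthful*, although to the learner it is only a label.

### 3.2 Convergence Results

**Definition 4** *The reference profile is lazy if, for every epoch of every user, there is a path $r^0$ determined by the past before that epoch with the following property. Given that past and the user's action, and whatever the other users do, $r=r^0$ throughout the epoch with probability at least $1-p$.*

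Other users may sense an experiment by user $i$ and react before her epoch ends. The decreasing weights in (1) deal with this: user 1 is too heavily weighted for the others' reactions to matter, and once she has settled, the same is true of user 2.

**Lemma 3** *Suppose the outcome is given by (1) with a lazy reference profile. Let the learners be responsive with $\epsilon\le2p$ and $\delta\le\delta_0$, and let preferences equal $U$ on $[t_0,t_1)$. Put*

$$t_*=t_0+PT,\qquad \xi=P\omega\big((t_1-t_0)/\tau^-+1\big).$$

*The learners can be modified to give a "corrected" system with these properties.*

*(i) It can be coupled with the true system so that they agree before $t_1$, except with probability $\xi$.*

*(ii) Every decision in $[t_*,t_1)$ is truthful with probability at least $1-\epsilon$, given the entire past.*

*(iii) For each decision of user $i$ in $[t_*,t_1)$ and each $b\ne U_i$, she plays $b$ in one of the preceding $N_i$ epochs, except with probability $2\omega+\xi$.*

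Proof: Let $S_0$ be the true system. Obtain $S_i$ from $S_{i-1}$ by changing user $i$ at her decisions in $[t_0+iT,t_1)$. After any history at which she would play $U_i$ with probability less than $1-\epsilon$, she now plays it surely.

Consider in $S_{i-1}$ an epoch of user $i$ contained in $[t_0+(i-1)T,t_1)$. Fix the entire past and a time $s$ in the epoch. We compare the expectation of $U_i(y(s))$ when she chooses $U_i$ with its expectation when she chooses $b\ne U_i$. Replacing $r$ by $r^0$ in (1) changes each by at most $p$. After this replacement the terms compare as follows.

- The term containing $F$ is the same in both cases.
- Term $i$ favors $U_i$ by at least $\gamma\lambda^i$.
- The terms $j>i$ differ by at most $\sum_{j>i}\lambda^j\le\gamma\lambda^i/4$.
- Let $j<i$. If user $j$ has no decision between the start of the epoch and $s$, endpoints included, her action is fixed by the past. Otherwise it is $U_j$ with probability at least $1-\epsilon$ in both cases. Together these terms differ by at most $\epsilon$.

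So the advantage of $U_i$ is at least $\frac34\gamma\lambda^i-\epsilon-2p\ge2p\ge\delta$. The same bound holds after averaging over $s$.

The rest of $S_{i-1}$ defines an environment for user $i$, obtained by averaging over the entire past conditional on her own history. This conditional law does not depend on her next action. Hence the environment is $\delta$-simple on these epochs with optimal action $U_i$, and its payoffs are at most $\bar u\le1-\delta$.

Each of her decisions in $[t_0+iT,t_1)$ is preceded by $N_i$ such epochs. By responsiveness, it needs correction with probability at most $\omega$. A union bound couples $S_{i-1}$ and $S_i$ except with probability $\xi/P$. The system $S_P$ therefore satisfies (i) and (ii). For (iii), apply Lemma 1 in $S_{i-1}$ and transfer the bound to $S_P$. □

### 3.3 The Mirror Mechanism

It remains to find a reference profile that is both lazy and accurate.

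Let $A_i=\mathcal U_i$. Time is divided into *rounds*, the first beginning at time 0. A round ends, and the next begins, as soon as every user has changed her action strictly after the round began. At the end of each round the mechanism tosses a coin, and with probability $p$ it declares that moment a *cut*.

Before the first cut, $r(t)$ is a fixed profile. Afterwards, let $\theta(t)$ be the last cut at or before $t$. Then $r(t)$ is the action profile that was played for the greatest total time in

$$[\,2\theta(t)-t,\ \theta(t)\,)\cap[0,\infty),$$

with ties broken in a fixed order. This interval is the mirror image of the time elapsed since the cut. The *mirror mechanism* is (1) with this reference profile.

The reference profile is lazy. At most one round can end in an epoch of user $i$, since a second would need her to change action strictly inside the epoch. So the epoch contains a cut with probability at most $p$. If it contains none, $r$ follows a path determined by earlier play.

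Users can influence when cuts occur, so cuts need not fall at representative times. The next lemma bounds the damage for every placement of the cuts. Its proof is the covering argument behind the Hardy–Littlewood maximal inequality. We write $|\cdot|$ for Lebesgue measure.

**Lemma 4** *Let $W$ be a measurable set of times, and let $B$ be a bounded measurable set of times after the first cut. Suppose that for each $s\in B$, the set $W$ fills at least half of $[2\theta(s)-s,\theta(s)]$. Then $|B|\le8|W|$.*

Proof: Only finitely many cuts occur as $\theta(s)$ with $s\in B$. For each such cut $\theta$, let $\bar s$ be the supremum of the corresponding times $s$, and let $I_\theta=[2\theta-\bar s,\bar s]$. By continuity, $|W\cap I_\theta|\ge|I_\theta|/4$. These intervals cover $B$. In a minimal subfamily with the same union, no point lies in three intervals. Summing over that subfamily gives $|B|\le4\sum|W\cap I_\theta|\le8|W|$. □

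We can now prove the main result.

**Theorem 1** *The mirror mechanism exactly implements every separating $F$. More precisely, let $J\ge1$ be an integer and $C=P+1+4J$. For responsive learners with $\epsilon\le2p$ and $\delta\le\delta_0$, the error in Definition 2 is at most*

$$(1-p)^J+c\,(\epsilon+\omega\alpha),$$

*where $c$ depends only on $P$ and $J$.*

Proof: Apply Lemma 3 on $[t-R,t+R)$. Then $\xi\le P(2C+1)\omega\alpha$ and $t=t_*+T+4JT$. At a cost of $\xi$ we may work in the corrected system.

We first show that cuts are frequent. Take an interval $(s,s+2T]$ inside $[t_*,t+R)$. User $i$ has a decision in its second half, and her preceding $N_i$ epochs all begin after $s$. By (ii) and (iii), she plays an untruthful action in one of those epochs and $U_i$ at that decision, except with probability $2\omega+\xi+\epsilon$. She then changes action in the interval. If all users do so, a round ends there.

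Now fix $s\in[t,t+R)$, and divide $(s-2JT,s]$ into $J$ such intervals. The first $J$ coins tossed after time $s-2JT$ all fail with probability $(1-p)^J$. So the probability that $(s-2JT,s]$ contains no cut is at most

$$(1-p)^J+JP(2\omega+\xi+\epsilon).\tag{2}$$

Next let $W$ be the set of times in $[t_*+T,t+R)$ at which $a\ne U$. Every action held in this interval was chosen at or after $t_*$. Hence each time belongs to $W$ with probability at most $P\epsilon$, and $E|W|\le2RP\epsilon$.

Let $B$ be the set of $s\in[t,t+R)$ with $s-\theta(s)\le2JT$ and $r(s)\ne U$. For such $s$, the mirror interval begins no earlier than $t-4JT=t_*+T$. The profile $U$ fills at most half of it, so $W$ fills at least half. Lemma 4 gives $E|B|\le16RP\epsilon$.

Therefore the expected fraction of $[t,t+R)$ on which $r\ne U$ or $a\ne U$ is at most (2) plus $17P\epsilon$. At all other times $y=F(U)$. This proves the bound. Given $\eta$, choose $J$ large and then $\hat\epsilon$ and $\hat\omega$ small. □

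**Corollary 1** *Every social choice function $F:\mathcal U\to\Delta$ is virtually implementable.*

Proof: Mix $F$ with the uniform lottery, giving the latter weight $\eta/2$. By Lemma 2(b) the result is separating. Implement it within $\eta/2$ by Theorem 1. □

## 4 The Limits of Mechanism Design

### 4.1 Test Learners

Our impossibility results require particular learners, and these must be monotonic. We arrange this by having the learner write her payoff comparisons into her own action history and read them back from there.

Let $k=\max_i|A_i|$. Fix $\epsilon\in(0,1/2)$, $\delta>0$, a threshold $\rho\in(0,\delta/2]$ and a block length $\nu$. A *mode* is an action or the symbol $*$. Let $\sigma_*$ be the uniform distribution on actions. For an action $m$, let $\sigma_m$ play $m$ with probability $1-\epsilon/2$ and draw from $\sigma_*$ otherwise.

A *test learner* works in stages of equal length. Her initial mode is some action. A stage begun in mode $m$ has three parts.

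1. *Trial.* She makes $\nu$ independent draws from $\sigma_m$. Let $\bar\Gamma(b)$ be the average payoff of $b$, or 0 if $b$ was not drawn.
2. *Record.* For each ordered pair $(b,c)$ of distinct actions, she asks whether $\bar\Gamma(b)>\bar\Gamma(c)+\rho_{bc}$, and spends a block of $\nu$ epochs on the answer. In each epoch she draws from $\sigma_m$ with probability $1-\epsilon/2$. Otherwise she plays $b$ for yes and $c$ for no. She *reads* the answer as yes if the frequency of $b$ in the block exceeds $(1-\epsilon/2)\sigma_m(b)+\epsilon/4$. The answers as read determine her new mode $m'$.
3. *Tail.* She follows any rule that depends only on her past actions and, if $m'\ne *$, always gives $m'$ probability at least $1-\epsilon$. The default is to draw independently from $\sigma_{m'}$ until the stage has $k^2\nu$ epochs.

We use three rules for the thresholds and the new mode.

- *Greedy.* All thresholds equal $\rho$. The new mode is the first action $c$ for which no pair $(b,c)$ is read as yes. If there is none, the mode is unchanged.
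- *Strict.* In mode $*$, all thresholds equal $\rho$. The new mode is the first $b$ for which every pair $(b,c)$ is read as yes, or $*$ if there is none. In a mode $m\ne *$, she uses $\rho_{mc}=\rho$ and sets all other thresholds to 1, so those answers are always no. She keeps mode $m$ if every pair $(m,c)$ is read as yes, and otherwise moves to $*$.
- *Lenient.* This is the strict rule with $\rho_{mc}=-\rho$ in modes $m\ne *$.

A learner may also switch from the strict to the lenient rule at a predetermined stage.

**Lemma 5** *Each of these learners is $(\epsilon,\delta,N,\omega)$-reasonable, where $N$ is three stage lengths and $\omega$ is exponentially small in $\nu$.*

Proof: Modes are functions of past actions. With these fixed, payoffs matter only in the record, where they shift probability between $b$ and $c$ toward the action whose payoffs have improved. So the learner is monotonic.

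In a trial, let $\mu_n(b)$ be the conditional expected payoff of $b$ in epoch $n$. The total payoff received from $b$, minus $\sigma_m(b)\sum_n\mu_n(b)$, is a martingale with bounded increments. So is the number of plays of $b$ minus its mean. By the Azuma–Hoeffding inequality, $\bar\Gamma(b)$ is within $\delta/8$ of $\nu^{-1}\sum_n\mu_n(b)$, except with exponentially small probability. Misreadings are also exponentially unlikely.

Apart from these events, a $\delta$-simple trial gives $\bar\Gamma(a^*)\ge\bar\Gamma(b)+3\delta/4$ for all $b\ne a^*$. The greedy rule then selects $a^*$. The other two rules keep $a^*$, move from $*$ to $a^*$, and move from every other mode to $*$. A window of three stage lengths contains two full stages, so the mode is $a^*$ at its end. In mode $a^*$ she plays $a^*$ with probability at least $1-\epsilon$. □

### 4.2 Exact Implementation

**Theorem 2** *If any mechanism exactly implements $F$, then $F$ is strictly monotonic.*

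Proof: Let $\delta$ be the precision. Let $x=F(V)$, and suppose that no pair $(V_i,U_i)$ has a reversal at $x$. That is,

$$V_i(y)<V_i(x)\ \Longrightarrow\ U_i(y)\le U_i(x).\tag{3}$$

We show that $F(U)=x$.

Fix $\eta_0\in(0,1/2)$, and let $C_0$ be its constant in Definition 2. Put $H=6C_0$ and $\zeta=\min(\eta_0,\delta/(8k^3))$. Choose $\eta>0$ with $H(P+1)(\eta/\zeta+\eta)<\eta_0$. Give every user unit epochs, uniform weights, and a test learner with $\rho=\delta/2$ and the default tail. Take $\epsilon$ small, and then $\nu$ large, so that the conditions of Definition 2 hold for both $\eta$ and $\eta_0$.

*First run.* Preferences are always $V$, and all learners are strict. Call a stage *clean* if

- the average of $d(y(s),x)$ over it is at most $\zeta$;
- in the trial, each user plays each action $b$ at least $\nu\sigma_m(b)/2$ times, where $m$ is her mode;
- all answers are read correctly.

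For large $\nu$, Markov's inequality shows that the long-run expected frequency of unclean stages is at most $\eta/\zeta+\eta$.

Let $\bar y_i(b)$ be the average outcome over the trial epochs in which user $i$ plays $b$. Her $\bar\Gamma(b)$ is her utility for $\bar y_i(b)$. In a clean stage, every $b$ with $\sigma_m(b)\ge1/k$ satisfies

$$d(\bar y_i(b),x)\le2k^3\zeta\le\delta/4.\tag{4}$$

This covers every action in mode $*$, and the action $m$ in a mode $m\ne *$.

By (4), a user in mode $*$ records only no's in a clean stage, whatever her utility. She therefore stays in mode $*$. So each user changes mode at most once in any run of consecutive clean stages. It follows that stages which are unclean or produce a change of mode have long-run expected frequency at most $(P+1)(\eta/\zeta+\eta)$.

By the choice of $\eta$, there is a fixed index $j$ for which the following event $G$ has probability at least $1-\eta_0$: stages $j,\dots,j+H-1$ are all clean and produce no change of mode.

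*Second run.* Use the same random choices. At the start of stage $j$, change preferences to $U$ and switch all learners to the lenient rule. We claim that on $G$ the two runs have the same actions, and hence the same outcomes, through stage $j+H-1$.

By induction it suffices to show that identical trials give identical records. This holds in mode $*$ by (4). In a mode $m\ne *$, the first run answers yes to every pair $(m,c)$. By (4),

$$V_i(\bar y_i(c))<V_i(\bar y_i(m))-\delta/2<V_i(x).$$

By (3) and (4),

$$U_i(\bar y_i(c))\le U_i(x)\le U_i(\bar y_i(m))+\delta/4.$$

So the lenient learner also answers yes. This proves the claim.

These $H$ stages last $2C_0T$. In the second run, the expected average distance from $F(U)$ over their second half is therefore at most $\eta_0$. On $G$, the average distance from $x$ is at most $\eta_0$. Hence

$$(1-\eta_0)\big(d(F(U),x)-\eta_0\big)\le\eta_0 .$$

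Let $\eta_0\to0$. □

**Corollary 2** *A one-to-one social choice function is exactly implementable if and only if it is strictly monotonic.*

This follows from Theorems 1 and 2. It needs no restriction on the number of users.

### 4.3 Finite Memory

A mechanism is *finite-state* if its outcome is a function of a state with finitely many values, which evolves as follows. The state includes the current action profile. When actions change, it jumps according to fixed probabilities that depend on the old state and the new profile. In between, it moves as a time-homogeneous continuous-time Markov chain. This covers static mechanisms, randomized automata, and automata with arbitrarily slow exponential timers.

**Theorem 3** *If a finite-state mechanism implements $F$ within $\eta$, then*

$$U_i(F(V_i,U_{-i}))\le U_i(F(U))+2\eta\quad\text{for all }U,\ i,\ V_i.$$

*Hence only strategyproof functions are virtually implementable by finite-state mechanisms.*

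The idea is that a learner's random experiments occasionally imitate another type for long enough to erase a finite memory. She can wait for such an accident and then stop experimenting.

Proof: Fix $i$, $U$, $V=(V_i,U_{-i})$ and $\zeta\in(0,1/2)$. Let $\delta$ be the precision, let $\hat\epsilon,\hat\omega,C$ be as in Definition 2, and put $\epsilon=\min(\hat\epsilon,1/4)$. All users are greedy test learners with uniform weights, block length $\nu$, and a threshold $\rho\le\min(\zeta,\delta/2)$ chosen below. We will let $\nu\to\infty$.

*Step 1: the fast users.* Each user other than $i$ has unit epochs and the default tail. Their utilities are $U_{-i}$ throughout. A *configuration* consists of the state of the mechanism and the modes of these users, just before one of their stages begins. Configurations form a finite set $Z$ that does not depend on $\nu$. If user $i$ holds action $b$ during a fast stage, the configuration moves according to a matrix $Q_b^\nu$. Let $Y_b^\nu(z)$ be the expected average outcome of that stage, starting from $z$.

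These quantities converge. Within each block, the fast users draw independently from fixed distributions with full support. So the state of the mechanism at integer times is a finite Markov chain. Its recurrent classes are aperiodic, because with positive probability nothing changes. Its $\nu$-step transition matrix therefore converges exponentially fast.

In a trial, each $\bar\Gamma$ is exponentially concentrated around a value determined by $b$, the modes and the recurrent class entered. Choose $\rho$ different from the finitely many differences of these values. Then, apart from exponentially unlikely events, the class determines all answers and they are read correctly. Thus $Q_b^\nu$ converges exponentially fast to a matrix $Q_b$, and $Y_b^\nu$ converges to some $Y_b$.

*Step 2: the slow user's epochs.* Let $\bar Y_b(z)$ be the Cesàro limit of the sequence $(Q_b^{\,l}Y_b)(z)$, $l\ge0$. Choose a multiple $\ell$ of $|Z|!$ so large that all Cesàro averages of at least $\ell$ terms are within $\zeta$ of their limits. Each epoch of user $i$ lasts $\ell$ fast stages.

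For an action $m$, let $K_m=\sum_b\sigma_m(b)Q_b^{\,\ell}$. All the matrices $K_m$ have the same recurrent classes, and each class is closed under every $Q_b^{\,\ell}$. Each class contains a point on a cycle of $Q_b$, and hence on one of length at most $|Z|$. That point has a loop under $Q_b^{\,\ell}$, so the class is aperiodic.

Let $\pi_{\kappa,m}$ be the stationary distribution of $K_m$ on the class $\kappa$, and define

$$y_\kappa(m,b)=\sum_z\pi_{\kappa,m}(z)\,\bar Y_b(z).$$

This is the mean outcome of holding $b$ after a long spell in mode $m$. Choose $n_0$ so that $K_m^{n_0}(z,\cdot)$ is within $\zeta$ of $\pi_{\kappa,m}$ for all $m$, $\kappa$ and $z\in\kappa$.

*Step 3: the slow user's tail.* Each stage has a *target* mode $m^\circ$, determined by her past actions and specified in Step 4. After finding her new mode $m'$, she plays successive words of $n_0$ independent draws from $\sigma_{m'}$. After a word $\mathbf b$, she accepts it with probability

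$$c_0\,\sigma_{m^\circ}(\mathbf b)/\sigma_{m'}(\mathbf b),\qquad c_0=(\epsilon/2k)^{n_0},$$

where $\sigma_m(\mathbf b)$ is the product probability of the word. Each attempt succeeds with probability $c_0$. An accepted word consists of independent draws from $\sigma_{m^\circ}$, whatever preceded it.

She makes at most $n_1$ attempts, where $(1-c_0)^{n_1}\le\zeta$. After accepting a word or exhausting her attempts, she *freezes*: she plays $m'$ for the rest of the stage. The stage has $\lceil(k^2\nu+n_0n_1)/\zeta\rceil$ epochs, so the freeze fills a fraction at least $1-\zeta$ of it.

Averaging out the acceptance coins gives a rule that depends only on past actions and always gives $m'$ probability at least $1-\epsilon$. So Lemma 5 applies. Since $\omega$ is exponentially small in $\nu$ and $\alpha$ is polynomial in $\nu$, the group meets the conditions of Definition 2 for large $\nu$. Its response time is three slow stages.

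*Step 4: comparison.* Let $H=3C$. Preferences are $U$ in slow stages $1,\dots,2H$ and $V$ in slow stages $2H+1,\dots,4H$. Let $m_j$ be the mode in which stage $j$ begins. The target of stage $j$ is $m_j$ if $j\le2H$, and $m_{j-2H}$ otherwise.

The whole run contains $O(\nu)$ fast stages. So replacing each $Q_b^\nu$ by $Q_b$ changes the probabilities of configuration paths by $o(1)$. With probability $1-o(1)$, the configuration at the slow user's decision times enters a recurrent class $\kappa$ during her first trial and stays there.

Let $H<j\le2H$. By the ergodic theorem, the empirical distribution of configurations in trial $j$ approaches $\pi_{\kappa,m_j}$ in probability. From configuration $z$, action $b$ has expected payoff within $\zeta+o(1)$ of $U_i(\bar Y_b(z))$. The martingale argument of Lemma 5, now conditioning on the entire past, shows that $\bar\Gamma(b)$ is within $\zeta+o(1)$ of $U_i(y_\kappa(m_j,b))$ with probability $1-o(1)$. The greedy rule picks an action within $\rho\le\zeta$ of the empirical best. So with probability $1-o(1)$,

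$$U_i(y_\kappa(m_j,m_{j+1}))\ge U_i(y_\kappa(m_j,b))-3\zeta-o(1)\quad\text{for all }b.\tag{5}$$

Let $\bar y_j$ be the average outcome in stage $j$. For any stage after the first, with target $m^\circ$,

$$d\big(E\,\bar y_j,\ E\,y_\kappa(m^\circ,m_{j+1})\big)\le4\zeta+o(1).\tag{6}$$

The four terms $\zeta$ account for the time before the freeze, the failure to accept a word, the distance from $\pi_{\kappa,m^\circ}$ after an accepted word, and the error in the Cesàro average during the freeze.

For $H<j\le2H$, stages $j$ and $j+2H$ have the same target $m_j$. Apply (5) with $b=m_{j+2H+1}$, and apply (6) to both stages:

$$E\,U_i(\bar y_j)\ge E\,U_i(\bar y_{j+2H})-11\zeta-o(1).$$

Average over these $j$. Definition 2 applies to stages $H+1,\dots,2H$ with profile $U$, and to stages $3H+1,\dots,4H$ with profile $V$. Hence

$$U_i(F(U))+\eta\ge U_i(F(V))-\eta-11\zeta-o(1).$$

Let $\nu\to\infty$ and then $\zeta\to0$. □

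The slow learner in this proof stops experimenting for a time that is unbounded in terms of $\epsilon$. Our next result shows that this feature is essential.

**Definition 5** *For an integer $q\ge1$, a group has degree $q$ if each member either has $N_i\le\epsilon^{-q}$ or always gives every action probability at least $\epsilon^q$.*

For example, the stage learners of Friedman and Shenker have $N_i=2/\epsilon_i^3$. If their parameters lie between $\epsilon^j$ and $\epsilon\le1/2$, the group has degree $3j+1$.

**Theorem 4** *Fix $q$, and restrict Definition 2 to groups of degree $q$. Then every separating $F$ is exactly implementable, and every $F$ is virtually implementable, by finite-state mechanisms whose state changes only when an action changes.*

Proof: As in Corollary 1, it suffices to treat separating $F$. Use (1) with $A_i=\mathcal U_i\cup\{\bot\}$. A change from $\bot$ to $v$ is a *report* of $v$.

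Let $K=q+2$. In each *session* the mechanism waits for $K$ reports from user 1, then $K$ from user 2, and so on. It ignores reports made out of turn, and accepts at most one at any instant. At the end of a session it tosses a coin with success probability $p$. If the coin succeeds and each user's $K$ reports agree, $r$ becomes the reported profile.

This needs finitely many states. At most one session ends in any epoch, so $r$ is lazy. Put $M=KP(J+1)$ and $C=P+1+2M$, and work in the corrected system of Lemma 3 on $[t-R,t+R)$.

By (ii), a user who holds $\bot$ makes a truthful report at her next decision with probability at least $1-\epsilon$. So at each such decision, the probability of a false report is at most $\epsilon$ times the probability of some report. Summing over decisions, each successive accepted report is false with conditional probability at most $\epsilon$.

Let $D_i=\min(N_i,\lceil\epsilon^{-q-1}\rceil)$. In any $D_i+1$ consecutive decisions in $[t_*,t+R)$, user $i$ chooses $\bot$ at one of the first $D_i$, except with probability $2\omega+\xi+\epsilon$. If $D_i=N_i$, this is (iii). Otherwise she has the probability floor $\epsilon^q$, and it follows from (i) and $(1-\epsilon^q)^{D_i}\le\epsilon$. She therefore makes a report at one of these decisions, except with probability $2\omega+\xi+2\epsilon$.

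Fix $s\in[t,t+R)$ that is not a decision time. Going backward from $s$, mark off $M$ consecutive half-open intervals. Each is as short as possible subject to containing at least $D_i+1$ decisions of every user $i$. Each has length at most $2T$, so all lie after $t_*$. The probabilities written $O(\cdot)$ below have constants that depend only on $P$, $q$ and $J$.

Except with probability $O(\epsilon+\omega\alpha)$, every user reports in every interval. Then each interval contains an accepted report, so at least $J$ sessions both begin and end in the marked span. The first $J$ of them contain only truthful reports, except with probability $JKP\epsilon$. One of their coins succeeds, except with probability $(1-p)^J$. This sets $r=U$.

It remains to exclude a later wrong update. In each interval some user has exactly $D_i+1$ decisions, so at most $D_i+2\le4\epsilon^{-q-1}$ sessions begin there. A session can set $r\ne U$ only if some user makes $K$ false reports, which has probability at most $P\epsilon^{q+2}$. So the probability that any session begun in the span does this before $s$ is at most $4MP\epsilon$.

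Thus $r(s)=a(s)=U$ except with probability $(1-p)^J+O(\epsilon+\omega\alpha)$. Integrate over $s$. □

### 4.4 Private Goods and an Example

Say that goods are *private* if three conditions hold. An outcome is a list of personal allocations. Each user cares only about her own. Finally, from any outcome one obtains another by keeping one user's allocation and giving all others a fixed null allocation. A link that can serve one user alone has this form. Here the mechanism need not rank the users or wait for them.

Let $F$ be arbitrary. Take menus $g_i$ from Lemma 2(a), modified to serve only user $i$, and let $\gamma>0$ be their smallest utility gap. Fix $w\in(0,1)$ and put $p=\gamma w/(4P)$. Compute $r_i(t)$ by applying the mirror rule to user $i$ alone, so that each of her action changes is a cut for her with probability $p$. Choose

$$y(t)=(1-w)F(r(t))+\frac wP\sum_i g_i(a_i(t)).$$

Whenever $r(t)=U$, this is within $w$ of $F(U)$.

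**Theorem 5** *Let goods be private. Let user $i$ be $(\epsilon,\delta,N_i,\omega)$-responsive with $\epsilon<1/2$ and $\delta\le\min(2p,1-\bar u)$. The other users may have arbitrary learners and clocks. Put $R=(4J+2)N_i\tau_i^+$, and suppose her utility is $U_i$ on $[t-R,t+R)$, where $t\ge R$. Then the expected fraction of $[t,t+R)$ on which $r_i\ne U_i$ is at most*

$$(1-p)^J+(3J+16)(\epsilon+\omega).$$

Proof: Unless an epoch of user $i$ begins with a cut, her action affects neither $r$ nor any other user's payoff during that epoch. So, given any past, $U_i$ has an advantage of at least $\gamma w/P-2p=2p$. Her environment is thus $\delta$-simple without any correction.

Write $T=N_i\tau_i^+$. Each of her decisions in $[t-R+T,t+R)$ is truthful except with probability $\epsilon+\omega$. By Lemma 1, she changes action in any subinterval of length $2T$, except with probability $3(\epsilon+\omega)$. The proof of Theorem 1 now applies, with (2) replaced by $(1-p)^J+3J(\epsilon+\omega)$ and with $E|B|\le16R(\epsilon+\omega)$. □

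Each user is therefore tracked at her own speed, and the required precision falls only linearly in $P$.

Return to the voice and data example. One menu offers slow service for sure, or an even chance of fast service and no service. The data user prefers the first and the voice user the second, each by 0.3. So the utilitarian rule can be approximated arbitrarily well without prices.

It cannot be implemented exactly. A voice user facing a data user receives the service that both types like best, so there is no reversal when she becomes a data user, although the outcome changes. Moreover, a data user facing another data user gains 0.05 by posing as a voice user. By Theorem 3, no finite-state mechanism implements the rule within any $\eta<0.025$ for all reasonable learners.

### 4.5 Discussion

Our positive results concern learners who compare actions by the payoffs they bring. They do not protect against a person who deliberately gives her learning software a false utility function. Such a person would obtain the outcome assigned to the false type under any implementing mechanism, and against her strategyproofness remains necessary. What memory removes is the unintended manipulation that comes from differences in speed.

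Users need not know their utility functions or what their actions mean. There are costs, however. Each user has one action for each of her possible types. For general outcomes the precision $\delta_0$ is exponentially small in $P$, and the constant $C$, of order $p^{-1}\log(1/\eta)$, is correspondingly large. Theorem 5 avoids the exponential dependence for private goods.

## 5 Related Work

The learning model, the smallness condition on $\omega\alpha$, and the use of a slow learner as a Stackelberg leader are due to Friedman and Shenker (1998). Theorem 3 extends the strategyproofness conclusion of their Theorem 13 to virtual implementation and finite memory. Their overwhelmed actions are closely related to the obviously dominated strategies of Li (2017). Nisan, Schapira, Valiant and Zohar (2011) study fixed games in which asynchronous best replies converge and are incentive compatible.

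The closest precedent for Corollary 1 is Kalai and Ledyard (1998). They show that a sufficiently patient planner can implement any outcome function in dominant strategies, by learning types early and using them later. Haghtalab, Lykouris, Nietert and Wei (2022) similarly use delay against a discounting agent. Separating a report from its consequences is thus an existing idea. Our contribution is to do it with no common period, no bound on the users' time scales, and recovery in a constant multiple of their response time. Lee and Sabourian (2011) study repeated implementation with changing preferences under equilibrium play.

Zhang, Lin, Chen and Sandholm (2025) learn the utilities of no-regret agents and steer them, building on Zhang et al. (2023). Yorulmaz and Başar (2026) treat related problems with incomplete information. These papers use common rounds, payments and signals. Camara, Hartline and Johnsen (2020) design mechanisms for a single no-regret agent. Banchio and Mantegazza (2022) and Nisan and Zerah (2026) give conditions on learning algorithms that rule out collusion in a fixed game. We leave the algorithms alone and let the mechanism depend on history.

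Monotonicity is due to Maskin (1999). Strict versions appear in Bergemann, Morris and Tercieux (2011), whose main sufficiency result also concerns one-to-one functions, and in the adaptive model of Cabrales and Serrano (2011). Perturbing a function into the interior of the lottery space goes back to Matsushima (1988) and Abreu and Sen (1991). Formula (1) combines an insensitive main rule with a small, strictly truthful component, as do Nissim, Smorodinsky and Tennenholtz (2012). Our rounds resemble the synchronizers of Awerbuch (1985), and the assumption of finite but unknown time scales resembles the partial synchrony of Dwork, Lynch and Stockmeyer (1988).

## 6 Open Questions

For functions that are not one-to-one, exact implementability lies between strict monotonicity and separation. We do not know the exact condition. We also do not know which strategyproof functions finite-state mechanisms can implement for all reasonable learners.

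Two questions matter more in practice. The first is whether the action sets can be made much smaller than the type sets, which would open the way to infinite domains such as that of the original congestion game. The second is whether the exponential dependence on the number of users is necessary when outcomes are public.
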